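\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{A Short Analysis of the Inexact Cyclic Block Proximal Gradient Method and of Inexact Proximal Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maia, Gutman, and Hughes characterized inexact proximal maps through $\delta$-subgradients in their $\delta$-Second Prox Theorem. From it they derived convergence rates for the Inexact Cyclic Block Proximal Gradient (I-CBPG) method under fixed and decreasing error tolerances. We give short, independent proofs of the theorem and of the rates, both starting from convexity along a line segment. The theorem follows by completing a square. The rates follow by comparing each block update with a point on the segment to a minimizer, which shows that a cycle either ends below an error floor or increases the reciprocal of the suboptimality gap by a fixed amount. This argument needs no subdifferential calculus, optimality condition, sufficient decrease lemma, or lemma on perturbed recurrences. It gives one bound for every sequence of tolerances, and this bound sharpens both original rates.
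\end{abstract}

\section{Introduction}

We revisit the analysis of the Inexact Cyclic Block Proximal Gradient (I-CBPG) method of Maia, Gutman, and Hughes \cite{MGH} for the problem
\begin{equation}\label{eq:problem}
F^*:=\min_{x\in\R^n}\left\{F(x):=f(x)+\sum_{i=1}^p\Psi_i(x_i)\right\}.
\end{equation}
Here $x_i=U_i^Tx\in\R^{n_i}$ is the $i$th block of $x$, where $(U_1,\ldots,U_p)$ is a permutation matrix. The function $f$ is convex and smooth, and the functions $\Psi_i$ are proper, closed, and convex. The method visits the blocks in a fixed order and solves a pre-conditioned proximal subproblem for each, up to a prescribed error in objective value.

With exact subproblem solutions, cyclic methods converge at the rate $\mathcal{O}(p/k)$ \cite{Beck13,Shefi16}. The customary proof bounds the step length by the decrease in $F$, bounds the suboptimality gap by the step length, and solves the resulting quadratic recurrence; see \cite[Chapter 11]{Beck17} and \cite{Sun15}. Inexact solutions were treated for the full proximal gradient method in \cite{Schmidt11}, for randomized block selection in \cite{Tappenden16}, and for cyclic selection in \cite{MGH}.

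The analysis in \cite{MGH} carries the errors through each of the three customary steps. It first derives its main structural result, the $\delta$-Second Prox Theorem, from the sum rule for $\delta$-subdifferentials. It applies that theorem twice to reach a quadratic recurrence with an additive error. An appendix then solves the recurrence by counting fast and slow cycles, with three subcases for the slow ones. The later account in \cite[Chapter 3]{Maia26} keeps this outline, and we know of no other proof of these rates. Our aim is to reach the same conclusions without these intermediate results.

\subsection{Contributions and Outline}

The two principal results of \cite{MGH} are treated in turn.
\begin{itemize}
\item In Section \ref{sec:prox}, we prove the $\delta$-Second Prox Theorem \cite[Theorem 2.2]{MGH} by completing a square. For the standard proximal map, related characterizations appear in \cite{Schmidt11,Salzo12}. The shortest earlier route we know combines strong duality with the decomposition of the primal-dual gap in \cite[Lemma 1]{Barre}. Our $\delta$-subgradient is the one that route produces, but we obtain it without conjugates, duality, or a sum rule.

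\item In Section \ref{sec:method}, which contains the larger simplification, we prove a single convergence bound for arbitrary tolerances (Theorem \ref{thm:rate}). It implies the fixed error and decreasing error rates \cite[Theorems 3.4 and 3.6]{MGH} with smaller constants and without their geometric terms. We also record two misprints in the hypotheses of \cite{MGH}, and a degenerate case in which its fixed error formula fails.
\end{itemize}

Several ingredients are borrowed. Lemma \ref{lem:segment} is a rearrangement of the definition of strong convexity. Testing a proximal subproblem on the segment from the iterate to a minimizer is a device of Nesterov \cite{Nesterov13}, used for randomized block methods in \cite{Richtarik14,Tappenden16}. Summing increments of reciprocal gaps is classical; see, e.g., \cite{Beck13}. What we add is a test point that works for an entire inexact cycle. Its step in block $i$ is proportional both to that block's smoothness constant and to the gap at the end of the cycle. With this choice the errors are absorbed within the cycle and never enter a recurrence.

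\section{The Inexact Proximal Map and a Direct Proof of the \texorpdfstring{$\delta$}{delta}-Second Prox Theorem}\label{sec:prox}

Throughout this section, $\Psi:\R^n\to\R\cup\{\infty\}$ is proper, closed, and convex, and $B$ is self-adjoint and positive definite. We write $\|y\|_B=\ip{By}{y}^{1/2}$, with dual norm $\|v\|_B^*=\ip{B^{-1}v}{v}^{1/2}$. Given $x,g\in\R^n$, the function
\[
\phi(y):=\ip{g}{y}+\frac12\|y-x\|_B^2+\Psi(y)
\]
is proper, closed, and strongly convex, so it has a unique minimizer $\bar u$. For $\delta\geq0$, the \emph{inexact pre-conditioned proximal map} is
\[
\Prox_\Psi^B(x,g,\delta):=\{u:\phi(u)\leq\phi(\bar u)+\delta\}.
\]
The \emph{$\delta$-subdifferential} $\partial_\delta\Psi(u)$ consists of the vectors $s$ with $\Psi(y)\geq\Psi(u)+\ip{s}{y-u}-\delta$ for every $y$.

The next inequality is the only fact about proximal maps that the convergence proof will use.

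\begin{lemma}[Segment Inequality]\label{lem:segment}
If $u\in\Prox_\Psi^B(x,g,\delta)$, then for all $y\in\R^n$ and $t\in(0,1]$,
\[
\phi(u)\leq\phi(y)-\frac{1-t}{2}\|y-u\|_B^2+\frac{\delta}{t}.
\]
\end{lemma}

\begin{proof}
Since $\phi-\frac12\|\cdot\|_B^2$ is convex,
\[
\phi(u)-\delta\leq\phi\big((1-t)u+ty\big)\leq(1-t)\phi(u)+t\phi(y)-\frac{t(1-t)}{2}\|y-u\|_B^2.
\]
Rearrange and divide by $t$.
\end{proof}

Taking $\delta=0$ and letting $t\downarrow0$ gives the familiar growth bound
\begin{equation}\label{eq:growth}
\phi(\bar u)\leq\phi(y)-\frac12\|y-\bar u\|_B^2\quad\text{for all }y\in\R^n.
\end{equation}

\begin{theorem}[$\delta$-Second Prox {\cite[Theorem 2.2]{MGH}}]\label{thm:second-prox}
For $x,g,u\in\R^n$ and $\delta\geq0$, these statements are equivalent:
\begin{enumerate}[(i)]
\item $u\in\Prox_\Psi^B(x,g,\delta)$.
\item For some $\delta'\in[0,\delta]$ and some $v$ with $\|v\|_B^*\leq\sqrt{2(\delta-\delta')}$, the vector $v-g-B(u-x)$ belongs to $\partial_{\delta'}\Psi(u)$.
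\item For some $\delta'\in[0,\delta]$ and some $v$ with $\|v\|_B^*\leq\sqrt{2(\delta-\delta')}$,
\begin{equation}\label{eq:variational}
\ip{v-g-B(u-x)}{y-u}\leq\Psi(y)-\Psi(u)+\delta'\quad\text{for all }y\in\R^n.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (iii) is (ii) written out, and each statement forces $u\in\dom(\Psi)$. Substitute $v=B(u-w)$, so that $\|v\|_B^*=\|u-w\|_B$. The functions $\Psi(y)-\ip{v-g-B(u-x)}{y}$ and $\phi(y)-\frac12\|y-w\|_B^2$ differ by a constant independent of $y$. Hence \eqref{eq:variational} says exactly that
\begin{equation}\label{eq:square}
\phi(u)-\left(\delta'+\frac12\|u-w\|_B^2\right)\leq\phi(y)-\frac12\|y-w\|_B^2\quad\text{for all }y\in\R^n,
\end{equation}
and the bound on $v$ says that the quantity in parentheses is at most $\delta$.

If (iii) holds, then \eqref{eq:square} gives $\phi(u)-\delta\leq\phi(y)$ for all $y$, which is (i). If (i) holds, take $w=\bar u$ and $\delta'=\phi(u)-\phi(\bar u)-\frac12\|u-\bar u\|_B^2$. Then $\delta'\geq0$ by \eqref{eq:growth}, the quantity in parentheses is $\phi(u)-\phi(\bar u)\leq\delta$, and \eqref{eq:square} coincides with \eqref{eq:growth}.
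\end{proof}

As observed in \cite[Corollary 2.5]{MGH}, replacing $v$ by $v-e$ in (ii) yields
\[
\Prox_\Psi^B(x,g+e,\delta)\subseteq\Prox_\Psi^B\left(x,g,\tfrac12\big(\sqrt{2\delta}+\|e\|_B^*\big)^2\right).
\]
A gradient error $e$ therefore only enlarges the tolerance, and it needs no separate treatment below.

\section{Convergence of the Inexact Cyclic Block Proximal Gradient Method}\label{sec:method}

We first recall the setting of \cite{MGH}. Block $i$ carries the norm $\|\cdot\|_{(i)}=\|\cdot\|_{B_i}$ for some $B_i\succ0$, and $\|x\|_B^2=\sum_i\|x_i\|_{(i)}^2$. With $\nabla_if=U_i^T\nabla f$, there are positive constants $L_1,\ldots,L_p$ and $L_f$ such that, for all $x\in\R^n$,
\begin{align}
f(x+U_id)&\leq f(x)+\ip{\nabla_if(x)}{d}+\frac{L_i}{2}\|d\|_{(i)}^2&&\text{for all }d\in\R^{n_i},\label{eq:block-smooth}\\
f(x+d)&\leq f(x)+\ip{\nabla f(x)}{d}+\frac{L_f}{2}\|d\|_B^2&&\text{for all }d\in\R^n.\label{eq:smooth}
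\end{align}
The least and greatest of $L_1,\ldots,L_p$ are $L_{\min}$ and $L_{\max}$. For convex differentiable $f$, it is standard \cite[Theorem 5.8]{Beck17} that \eqref{eq:smooth} is equivalent to
\begin{equation}\label{eq:lipschitz}
\|\nabla f(x)-\nabla f(y)\|_B^*\leq L_f\|x-y\|_B\quad\text{for all }x,y\in\R^n.
\end{equation}

I-CBPG starts from $x^0\in\dom(F)$ and uses error tolerances $\delta_1,\delta_2,\ldots\geq0$. Cycle $k\geq1$ passes through points $x^{k-1}=z^0,z^1,\ldots,z^p=x^k$, where $z^i$ differs from $z^{i-1}$ only in block $i$ and
\begin{gather}
z^i_i\in\Prox^{B_i}_{\Psi_i/L_i}\left(z^{i-1}_i,\frac{1}{L_i}\nabla_if(z^{i-1}),\delta_k\right),\label{eq:update}\\
F(z^i)\leq F(z^{i-1}).\label{eq:monotone}
\end{gather}
Finally, $F$ is assumed coercive. By \eqref{eq:monotone} the iterates stay in a bounded sublevel set, so we may fix a minimizer $x^*$ of $F$ and a number $R$ with
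\begin{equation}\label{eq:radius}
\|x^k-x^*\|_B\leq R\quad\text{for all }k\geq0.
\end{equation}
The radius about $x^*$ of the set $\{F\leq F(x^0)\}$ is one such number.

We read two hypotheses of \cite{MGH} as its proofs use them, rather than as they are printed. Condition \eqref{eq:monotone} appears there with $f$ in place of $F$, but Lemmas 3.1(ii) and 3.3 of that paper need it for $F$, and even an exact step can increase $f$. The constant $R(x^0)$ is printed as the largest distance from $x^0$ to a minimizer of $f$, but it enters Lemma 3.2 of that paper as the bound \eqref{eq:radius}. Both readings agree with the randomized setting of \cite{Tappenden16}.

Write $A_k=F(x^k)-F^*$. We assume $A_0>0$, and hence $R>0$, since otherwise every gap is zero. Set
\[
\Lambda=\sqrt p\,(L_f+L_{\max}),\qquad
\gamma=\frac{8\Lambda^2R^2}{L_{\min}},\qquad
\eta_k=\sqrt{16\Lambda^2R^2p\delta_k+2(L_{\max}p\delta_k)^2}.
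\]
The constant $\gamma$ is that of \cite{MGH}. We call $\eta_k$ the \emph{error floor} of cycle $k$. A cycle that ends above its floor satisfies an inequality with no error term.

\begin{lemma}[Progress Above the Error Floor]\label{lem:cycle}
If $k\geq1$ and $A_k>\eta_k$, then
\[
\frac{1}{A_k}\geq\frac{1}{A_{k-1}}+\frac1\gamma.
\]
\end{lemma}

\begin{proof}
Write $x=x^{k-1}$, $x^+=x^k$, and $\delta=\delta_k$. The function
\[
h_i(y):=\ip{\nabla_if(z^{i-1})}{y-x_i}+\Psi_i(y)-\Psi_i(x_i)
\]
is convex and vanishes at $x_i$. Up to a constant, the subproblem in \eqref{eq:update} has objective $h_i(y)/L_i+\frac12\|y-x_i\|_{(i)}^2$. By \eqref{eq:block-smooth}, the value of this expression at $x_i^+$ is at least $[F(z^i)-F(z^{i-1})]/L_i$. Lemma \ref{lem:segment} therefore gives, for all $y\in\R^{n_i}$ and $t\in(0,1]$,
\begin{equation}\label{eq:test}
\frac{F(z^i)-F(z^{i-1})}{L_i}\leq\frac{h_i(y)}{L_i}+\frac12\|y-x_i\|_{(i)}^2-\frac{1-t}{2}\|y-x_i^+\|_{(i)}^2+\frac\delta t.
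\end{equation}
If each $\nabla_if(z^{i-1})$ were replaced by $\nabla_if(x)$, convexity of $f$ would bound $\sum_ih_i(x_i^*)$ by $-A_{k-1}$. These two vectors differ by at most $L_f\|z^{i-1}-x\|_B\leq L_f\|x^+-x\|_B$ in the dual norm, by \eqref{eq:lipschitz}. As $\sum_i\|x_i^*-x_i\|_{(i)}\leq\sqrt p\,R$, we get
\begin{equation}\label{eq:lag}
\sum_{i=1}^ph_i(x_i^*)\leq-A_{k-1}+\sqrt p\,L_fR\,\|x^+-x\|_B.
\end{equation}

Our test point $w$ is defined by
\[
w_i=x_i+sL_i(x_i^*-x_i),\qquad s=\frac{A_k}{2\Lambda^2R^2}.
\]
We first check that $sL_i\leq1$. Take $y=x_i^*$ and $t=1$ in \eqref{eq:test}, multiply by $L_i$, and sum over $i$. By \eqref{eq:lag} and $\|x^+-x\|_B\leq2R$,
\begin{equation}\label{eq:crude}
A_k\leq2\sqrt p\,L_fR^2+L_{\max}\left(\tfrac12R^2+p\delta\right).
\end{equation}
If $p\delta\geq R^2$, this would give $A_k^2\leq2(2\Lambda R^2)^2+2(L_{\max}p\delta)^2\leq\eta_k^2$, contrary to hypothesis. So $p\delta<R^2$, and \eqref{eq:crude} gives $A_k\leq2\Lambda R^2$. Thus $s\leq1/\Lambda\leq1/L_i$.

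Convexity now yields $h_i(w_i)\leq sL_ih_i(x_i^*)$. Take $y=w_i$ and $t=\frac12$ in \eqref{eq:test}. The numerator on the left is nonpositive by \eqref{eq:monotone}, so its denominator may be replaced by $L_{\min}$. Put
\[
\alpha=s\sqrt p\,L_fR,\qquad\beta=sL_{\max}R,\qquad r=\|w-x^+\|_B,
\]
so that $\|w-x\|_B\leq\beta$ and $\|x^+-x\|_B\leq r+\beta$. Summing over $i$, and using \eqref{eq:lag} and then $\alpha r-r^2/4\leq\alpha^2$, we find
\begin{align*}
\frac{A_k-A_{k-1}}{L_{\min}}&\leq-sA_{k-1}+\alpha(r+\beta)+\frac{\beta^2}{2}-\frac{r^2}{4}+2p\delta\\
&\leq-sA_{k-1}+(\alpha+\beta)^2+2p\delta.
\end{align*}
Here $(\alpha+\beta)^2\leq s^2\Lambda^2R^2=sA_k/2$, while $A_k>\eta_k$ gives $2p\delta\leq A_k^2/(8\Lambda^2R^2)=sA_k/4$. Since $A_k\leq A_{k-1}$, it follows that
\[
A_{k-1}-A_k\geq\frac{L_{\min}\,s\,A_{k-1}}{4}=\frac{A_{k-1}A_k}{\gamma}.
\]
Divide by $A_{k-1}A_k$.
\end{proof}

\begin{theorem}[Convergence of I-CBPG: Arbitrary Errors]\label{thm:rate}
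For every sequence of nonnegative error tolerances and every $k\geq1$,
\[
F(x^k)-F^*\leq\frac{\max\{\gamma,\ \eta_1,\ 2\eta_2,\ \ldots,\ k\eta_k\}}{k}.
\]
\end{theorem}

\begin{proof}
Let $M$ be the numerator. We may assume $A_k>0$, so that $A_0,\ldots,A_k$ are positive. We show by induction that $1/A_j\geq j/M$ for $0\leq j\leq k$, the case $j=0$ being trivial. If $A_j\leq\eta_j$, then $A_j\leq M/j$. Otherwise Lemma \ref{lem:cycle} gives $1/A_j\geq(j-1)/M+1/\gamma\geq j/M$.
\end{proof}

It remains only to express this bound in the constants of \cite{MGH}. There the tolerances are nonincreasing, and both rates are stated in terms of
\[
c:=L_{\min}\left[3p+\frac{L_{\max}^2}{4}\left(\frac{R\sqrt2+\sqrt{p\delta_1}}{(L_f+L_{\max})R}\right)^2\right].
\]
Multiplying out gives $c\gamma=24\Lambda^2R^2p+2pL_{\max}^2\big(R\sqrt2+\sqrt{p\delta_1}\big)^2$, and so
\begin{equation}\label{eq:compare}
\eta_k^2\leq c\gamma\delta_k\quad\text{whenever }\delta_k\leq\delta_1.
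\end{equation}

\begin{corollary}[Convergence of I-CBPG: Fixed Errors]\label{cor:fixed}
Suppose $\delta_k=\delta$ for all $k$, and let $u=\sqrt{c\gamma\delta}$. Then for all $k\geq1$,
\begin{equation}\label{eq:fixed}
F(x^k)-F^*\leq\max\left\{\frac\gamma k,\ u\right\}.
\end{equation}
If $A_0\geq u$, then also
\begin{equation}\label{eq:fixed-original}
F(x^k)-F^*\leq\frac{4\gamma(A_0-u)}{k(A_0+3u)}+u.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:compare}, $j\eta_j\leq ku$ for $j\leq k$, so Theorem \ref{thm:rate} gives \eqref{eq:fixed}. Inequality \eqref{eq:fixed-original} is clear if $A_k\leq u$. Otherwise $u<A_k\leq\min\{\gamma/k,A_0\}$, and
\[
A_k-u=A_k\left(1-\frac{u}{A_k}\right)\leq\frac\gamma k\cdot\frac{A_0-u}{A_0}\leq\frac\gamma k\cdot\frac{4(A_0-u)}{A_0+3u}.\qedhere
\]
\end{proof}

The bound in \cite[Theorem 3.4]{MGH} is the larger of $2^{-(k-1)/2}A_0$ and the right-hand side of \eqref{eq:fixed-original} with $k-1$ in place of $k$. It therefore follows whenever $A_0\geq u$.

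If $A_0<u$, every gap is already below $u$. The formula in \cite{MGH} does not exclude this case, but it can fail there. Take $n=p=1$, $f(x)=x^2/2$, $\Psi_1=0$, $B_1=L_1=L_f=x^0=R=1$, and $\delta=1/2$. The constant sequence $x^k=1$ satisfies \eqref{eq:update} and \eqref{eq:monotone}, with $\gamma=32$ and $u^2=105/2$. At $k=2$ the second term of that formula is negative, so it would assert $A_0=A_2\leq A_0/\sqrt2$. Replacing $A_0-u$ by its positive part repairs the statement, and \eqref{eq:fixed} holds in either case.

\begin{corollary}[Convergence of I-CBPG: Decreasing Errors]\label{cor:decreasing}
Suppose the tolerances are nonincreasing and $\delta_k\leq\tilde D/k^2$ for all $k\geq1$. Let $D=c\tilde D$. Then for all $k\geq1$,
\[
F(x^k)-F^*\leq\frac{\max\{\gamma,\ \sqrt{D\gamma}\}}{k}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:compare}, $j\eta_j\leq\sqrt{D\gamma}$ for every $j$. Apply Theorem \ref{thm:rate}.
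\end{proof}

This implies \cite[Theorem 3.6]{MGH}, whose bound for $k\geq4$ is
\[
\max\left\{2^{-(k-1)/2}A_0,\ \frac{16\gamma}{k-3},\ \frac{8\sqrt{D\gamma}}{k-3}\right\}.
\]
In terms of iteration counts, a gap of at most $\epsilon>0$ is reached within $\lceil\gamma/\epsilon\rceil$ cycles for fixed errors with $u\leq\epsilon$, and within $\lceil\max\{\gamma,\sqrt{D\gamma}\}/\epsilon\rceil$ cycles for decreasing errors.

\section{Conclusion}

We derived both the $\delta$-Second Prox Theorem and the convergence rates of I-CBPG from one inequality along a line segment. The rates turn out not to depend on $\delta$-subgradients at all. Above an explicit floor, the error of a cycle consumes only a fixed fraction of its guaranteed progress, so a single induction covers fixed, decreasing, and arbitrary error tolerances.

\end{document}
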